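# The Exact Exponent of the Worst-Case Cost of an Unobserved Positive Markov Chain in Density Estimation by the $L_1$ Metric

Claude

*Autonomous unpublished manuscript*

Observations with chain dependence are considered for a stationary finite Markov chain whose transition matrix $P$ is known and has positive entries. Suppose that, when the chain is seen, all conditional densities of a model can be estimated with $L_1$ error $\varepsilon$ from $m$ observations. For the worst such model and large $m$, it is proved that $m\varepsilon^{-\kappa(P)+o(1)}$ observations are necessary and sufficient to estimate the marginal density with error of order $\varepsilon$ when the chain is not seen. The exponent $\kappa(P)\in[1,2]$ is rational and is determined by a finite-dimensional inequality. It equals $1$ for almost every $P$ and $5/4$ for almost every reversible $P$ with at least three states. It equals $2$ exactly when unequal conditional densities can produce independent observations. Over all numbers of states it takes infinitely many values.

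*Markov chain, sequence with chain dependence, minimax lower bound, $L_1$ metric, Łojasiewicz exponent*

Kernel density estimates go back to M. Rosenblatt [1] and E. Parzen [2], and their $L_1$ theory was developed by L. Devroye and L. Györfi [3]. Z. Kvatadze and B. Pharjiani [4] bounded their $L_1$ error for observations controlled by an independent sequence or by a finite Markov chain. Their bound is a weighted sum of the bounds for independent samples from the conditional densities, plus a term for the frequencies of the states. Thus the kernel estimate loses almost nothing by not seeing the controlling sequence. They suggest applying their method to other estimation problems.

Y. De Castro, É. Gassiat and C. Lacour [5] and L. Lehéricy [6] obtained the usual rates, up to logarithms, for smooth, linearly independent conditional densities and a nonsingular chain. K. Abraham, É. Gassiat and Z. Naulet [7] studied two-state models close to independence. For an arbitrary class of densities and independent labels, H. Ashtiani, S. Ben-David and A. Mehrabian [8] tried all labellings and showed that a factor of order $\varepsilon^{-2}$ in the sample size suffices. I know of no smaller published factor for arbitrary classes.

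The present paper determines how far the conclusion of [4] extends beyond kernel estimates. For every positive transition matrix, examples are constructed in which a power of $1/\varepsilon$ is lost, and this power is shown to be the exact one. The upper bound assumes no smoothness, identifiability or separation of the conditional densities.

**Definition 1.** Let $\{\xi_t\}$ be a stationary Markov chain on $\{1,\dots,r\}$, $r\ge2$, with stationary distribution $\pi$ and a known transition matrix $P$, all of whose entries are positive. The sequence $\{X_t\}$ has *chain dependence* if, given the chain, the $X_t$ are independent and $X_t$ has a density $f_{\xi_t}$ on $\mathbb R$. Put $\mathbf f=(f_1,\dots,f_r)$ and $\bar f=\sum\pi_if_i$.

**Definition 2.** A *model* $\mathcal M$ is any set of such tuples $\mathbf f$. Denote
$$R^{\rm obs}_m(\mathcal M)=\inf\sup_{\mathbf f\in\mathcal M}E\sum_i\|\hat f_i-f_i\|_1,\qquad R_n(\mathcal M)=\inf\sup_{\mathbf f\in\mathcal M}E\|\hat f-\bar f\|_1 .$$
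The first infimum is over estimates constructed from $(\xi_t,X_t)_{t\le m}$, and the second over estimates constructed from $(X_t)_{t\le n}$.

**Definition 3.** Let $\Delta=\{g\in\mathbb R^r: g_i\ge0,\ \sum\pi_ig_i=1\}$. Vectors are regarded as functions of the state. For $g,g'\in\Delta$ put $c=g-g'$ and
$$h=\sum_i\Big(\sqrt{g_i}-\sqrt{g'_i}\Big)^2,\qquad M_q=\sup\big|E\,c(\xi_0)\,w_1(\xi_{t_1})\cdots w_q(\xi_{t_q})\big| .$$
The supremum is over distinct nonzero integers $t_1,\dots,t_q$ and over $w_1,\dots,w_q\in\{g,g'\}$.

**Definition 4.** Denote by $\theta=\theta(P)$ the infimum of the numbers $\theta'$ for which there are $Q$ and $C$ such that
$$(bh)^{\theta'}\le C\sum_{q=1}^Q b^{q+1}M_q^2\qquad\text{for all } b\in[0,1],\ g,g'\in\Delta .\tag{1}$$
If there are no such numbers, $\theta=\infty$. Put $\kappa=\kappa(P)=2-2/\theta$.

**Theorem 1.** Let $\kappa'<\kappa(P)$ and $K\ge1$, and let $\varepsilon>0$ be sufficiently small. There are finite models $\mathcal M_m$, consisting of infinitely differentiable densities supported in $[0,1]$, such that $R_m^{\rm obs}(\mathcal M_m)\to0$ as $m\to\infty$, while for all large $m$
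$$R_n(\mathcal M_m)\ge K\varepsilon\qquad\text{whenever } n\le m\,\varepsilon^{-\kappa'} .$$

**Corollary 1.** The exponent $\kappa(P)$ is a rational number in $[1,2]$. In particular, for no $P$ and no constant $C$ does the bound $R_n\le C\,R^{\rm obs}_{\lfloor n/C\rfloor}+o(1)$ hold uniformly over models.

**Theorem 2.** There are $C$ and $\varepsilon_0>0$, depending only on $P$, with the following property. If $\varepsilon<\varepsilon_0$, $m\ge\varepsilon^{-10}$ and $R_m^{\rm obs}(\mathcal M)\le\varepsilon$, then
$$R_n(\mathcal M)\le C\varepsilon\qquad\text{whenever } n\ge m\,\varepsilon^{-\kappa(P)}\ln^5(1/\varepsilon).$$

**Corollary 2.** We have $\kappa(P)=2$ if and only if some densities $f_1,\dots,f_r$, not all equal, make the observations independent. This is the case for every singular $P$.

**Corollary 3.** Suppose that for any nonconstant functions $x,y$ there is $k\ne0$ with $\operatorname{Cov}(x(\xi_0),y(\xi_k))\neq0$. Then $\kappa(P)=1$. The condition holds for every nonsingular $P$ with two states and, for each $r$, for Lebesgue-almost every $P$.

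**Corollary 4.** Let $r\ge3$. If $P$ is reversible and nonsingular, then $5/4\le\kappa(P)\le3/2$. Moreover:

(a) $\kappa(P)=5/4$ for almost every reversible $P$, with respect to Lebesgue measure on the symmetric probability matrices $(\pi_iP_{ij})$;

(b) $\kappa(P)=3/2$ if $P_{ij}=\lambda\delta_{ij}+(1-\lambda)\pi_j$ with $0<\lambda<1$;

(c) $\kappa(P)=\frac32-\frac1{2(r-1)}$ for some reversible $P$ with $r$ states.

The bounds of [4] have the same leading terms for independent and for Markov control. For general models the two cases are different, and the cost depends on the algebraic structure of the matrix.

The method is as follows. In Theorem 1 a small part of each density encodes the whole parameter, a device also used in [9]. The code is read at the rate $bh$ per observation when the chain is seen, and essentially at the rate given by the right side of (1) when it is not. Theorem 2 shows that no model is harder. Its proof uses the chain rule for information, as in [10], and conditioning to remove correlations, as in [11].

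Below, $C$ denotes constants depending only on $P$; in the proof of Theorem 1 they may also depend on $K$ and $\kappa'$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, KL for the Kullback–Leibler divergence, $\mathrm I$ for mutual information and Ent for entropy. Let $\mu_l$ be the law of $(\xi_{-l},\dots,\xi_l)$, regarded as a vector. For positive semidefinite $r\times r$ matrices put
$$F_l(A,D)=\mu_l^{T}\big(A^{\otimes l}\otimes D\otimes A^{\otimes l}\big)\mu_l .$$
This is nondecreasing in both arguments for the semidefinite order $\preceq$. If $A=\sum_ka_ka_k^T$, then
$$F_l(A,cc^T)=\sum_{(k_t)}\Big(E\,c(\xi_0)\prod_{0<|t|\le l}a_{k_t}(\xi_t)\Big)^2 .\tag{2}$$

**Lemma 1.** There is $l$ such that $S=F_l(\mathbf 1\mathbf 1^T+bgg^T+bg'g'^T,\ bcc^T)$ has the following properties.

(i) $b^{q+1}M_q^2\le C_qS$ for every $q$.

(ii) Either $\theta=\infty$, or $\theta\ge2$ is rational and $(bh)^\theta\le CS$ for all $b,g,g'$.

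(iii) For every sufficiently small $t>0$, some triple $(b,g,g')$ has $bh=t$ and $S\le Ct^\theta$. For $\theta=\infty$ this means $S=0$.

*Proof.* Consider the polynomials
$$E\,(u-u')(\xi_0)\,w_1(\xi_{t_1})\cdots w_q(\xi_{t_q}),\qquad q\ge0,\quad w_k\in\{u,u'\},$$
in $(u,u')\in\mathbb R^{2r}$. By Hilbert's basis theorem there is $l$ such that those with all $|t_k|\le l$ generate the ideal of all of them. By (2), $S$ is the sum of the squares of these generators at $u=\sqrt b\,g$, $u'=\sqrt b\,g'$. Hence each of the polynomials is $O(\sqrt S)$ at such points. For fixed $q$ they form a bounded subset of a finite-dimensional space, so the bound is uniform over the times. This proves (i). Conversely, $S\le C\sum_{q=1}^{2l}b^{q+1}M_q^2$, since $Ec(\xi_0)=0$.

The function $\omega(t)=\min\{S:bh=t\}$ is semialgebraic. It is nondecreasing, because lowering $b$ lowers $S$. So either it vanishes near $0$, or $\omega(t)\asymp t^{\theta_0}$ with a rational $\theta_0$, by the Puiseux expansion [12]. By the two comparisons above, $\theta=\infty$ in the first case and $\theta=\theta_0$ in the second. For fixed $g\ne g'$ we have $S=O(b^2)$, so $\theta\ge2$. ∎

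**Proof of Theorem 1.** Choose $\zeta>0$ with $\kappa'<\kappa-\zeta$. Put $\eta=\varepsilon^\zeta$, $a=16K\varepsilon$ and $t=t_0\varepsilon^{2/\theta}$, where $t_0$ is a small constant. By Lemma 1 there is a triple with
$$bh=t,\qquad b^{q+1}M_q^2\le C_q\varepsilon^2\quad(q\ge1).\tag{3}$$
Let $\pi_*=\min\pi_i$ and $d=\lfloor\pi_*m\eta t/16\rfloor$. By the Varshamov–Gilbert lemma [13] there is a set $\Sigma\subset\{\pm1\}^d$ with at least $e^{d/8}$ elements, any two of which differ in at least $d/4$ places.

Take $4d+1$ smooth densities with disjoint supports in $[0,1]$ and call them cells. There is one blank cell, and for each $k\le d$ there are two key cells $(k,\pm)$ and two message cells $(k,\pm)$. For $\sigma\in\Sigma$ let $f_i^\sigma=\frac12\varphi^\sigma+\frac12\psi^\sigma_i$, where:

- $\varphi^\sigma$ gives the weight $(1\pm a\sigma_k)/(2d)$ to the message cell $(k,\pm)$;
- $\psi_i^\sigma$ gives the weight $\eta bg_i/d$ to the key cell $(k,\sigma_k)$, the weight $\eta bg'_i/d$ to the key cell $(k,-\sigma_k)$, and the remaining weight to the blank cell.

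These tuples form $\mathcal M_m$. For $\sigma\ne\sigma'$,
$$\|\bar f^\sigma-\bar f^{\sigma'}\|_1\ge a/4,\qquad\sum_iH^2(f_i^\sigma,f_i^{\sigma'})\ge\eta t/4 .\tag{4}$$

*The chain is seen.* With probability $1-O(1/m)$ every state occurs at least $\pi_*m/2$ times. Given such a trajectory, the Hellinger affinity of any two hypotheses is at most $e^{-d}$, by (4). Maximum likelihood therefore errs with probability at most $(2/e)^d$, and $R_m^{\rm obs}\to0$.

*The chain is not seen.* Compare the law of the data under $\sigma$ with the reference law in which the two weights in each pair of cells are replaced by their average. The data can be produced by generating a full sample from $\varphi^\sigma$ and a full chain-dependent sample from $(\psi^\sigma_i)$, and choosing between them by a fair coin at each time. The first sample contributes at most $na^2$ to the divergence.

For the second sample, let $Y_j=0$ if observation $j$ falls in the blank cell, and $Y_j=\pm$ if it falls in a key cell $(k,\pm\sigma_k)$. The conditional probabilities of these letters given the state are
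$$e_0=\mathbf 1-\eta b(g+g'),\qquad e_+=\eta bg,\qquad e_-=\eta bg'.$$
Under the reference law the signs are fair coins. The contribution of this sample is thus
$$\ln2\cdot E\#\{j\le n:Y_j\ne0\}-\operatorname{Ent}\big(Y_1,\dots,Y_n\ \big|\ |Y_1|,\dots,|Y_n|\big).$$
Expand the entropy by the chain rule and, in each term, condition on all the other letters of the two-sided sequence. Let $\mathcal Y$ be the $\sigma$-field of $(Y_j)_{j\ne0}$, and let $p_\pm=\Pr(Y_0=\pm\mid\mathcal Y)$. The contribution is then at most
$$nE\frac{(p_+-p_-)^2}{p_++p_-}\le Cnb\,E\big(E[c(\xi_0)\mid\mathcal Y]\big)^2 .\tag{5}$$
Here $p_\pm\ge\eta b/C$, because positivity of $P$ bounds the conditional probabilities of $\xi_0$ from below.

Let $\mathcal Y_s$ be generated by $(Y_j)_{0<|j|\le s}$. For positive $P$, the conditional laws of $\xi_0$ given $\mathcal Y$ and given $\mathcal Y_s$ differ by at most $C\rho^s$, where $C$ and $\rho<1$ depend only on $P$ (exponential forgetting, [14, Ch. 4]). Take $s=O(\ln(1/\varepsilon))$ with $\rho^s\le\varepsilon$.

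Given earlier letters, the letter $0$ has probability at least $1-C\eta$, and each sign has probability at least $\eta b/C$. So (2) gives $E(E[c(\xi_0)\mid\mathcal Y_s])^2\le F_s(B,cc^T)$, where
$$B=\frac{e_0e_0^T}{1-C\eta}+\frac{C(e_+e_+^T+e_-e_-^T)}{\eta b}\preceq(1+C\eta)\Big(\mathbf 1\mathbf 1^T+C\eta b\,(gg^T+g'g'^T)\Big).$$
The last step uses $e_0e_0^T\preceq(1+\eta)\mathbf 1\mathbf 1^T+4\eta b(gg^T+g'g'^T)$. Since $\eta s\to0$ as $\varepsilon\to0$, another use of (2) gives
$$b\,F_s(B,cc^T)\le2\sum_{q\ge1}(C\eta s)^q\,b^{q+1}M_q^2\le C\varepsilon^2 .$$
Here the terms with $q\le3/\zeta$ are bounded by (3), and the others by $M_q\le C^{q+1}$.

The total divergence is therefore at most $Cn\varepsilon^2$. For large $m$ we have $d\ge m\varepsilon^{2-\kappa+\zeta}/C$. Hence the divergence is at most $d/32$ when $n\le m\varepsilon^{-\kappa'}$ and $\varepsilon$ is small. By Fano's inequality [13], $\sigma$ is misidentified with probability at least $1/2$. By (4), $R_n\ge a/16=K\varepsilon$. ∎

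For the upper bound fix $l$ from Lemma 1. A *block* is a group of $L=2l+1$ consecutive observations, and $p_{\mathbf f}$ is its density.

**Lemma 2.** Let $\theta<\infty$ and $0<\zeta<1$. Let $\mathbf f$ be a random tuple of densities with finitely many values, such that $EH^2(p_{\mathbf f},p^*)\le\delta^2$ for some fixed density $p^*$. Then there is a function $V$ of $\mathbf f$, with at most $\exp(C\zeta^{-4})$ values, such that
$$E\sum_iH^2(f_i,f_i')\le C(\delta^2+\zeta)^{1/\theta},$$
where $\mathbf f'$ is a conditionally independent copy of $\mathbf f$ given $V$.

*Proof.* Let $p_1$ be the first marginal of $p^*$, so that $EH^2(\bar f,p_1)\le\delta^2$. Put $\gamma(x)=\mathbf f(x)/\bar f(x)\in\Delta$, with $\gamma=\mathbf 1$ where $\bar f=0$. Then $p_{\mathbf f}=\Psi_\gamma\,\bar f^{\otimes L}$, where
$$\Psi_\gamma(x_1,\dots,x_L)=\sum_{i_1,\dots,i_L}\mu_l(i_1,\dots,i_L)\prod_j\gamma_{i_j}(x_j)$$
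is bounded. Replace $\bar f$ by $p_1$ and use the triangle inequality for $H$. For any copy $\gamma'$ of $\gamma$ this gives
$$E\!\int(\Psi_\gamma-\Psi_{\gamma'})^2p_1^{\otimes L}\le C\delta^2,\qquad E\Big|\int\gamma p_1-\mathbf 1\Big|^2\le C\delta^2,\tag{6}$$
$$E\sum_iH^2(f_i,f_i')\le C\delta^2+C\,E\!\int h(\gamma,\gamma')\,p_1 .\tag{7}$$

Regard $\gamma$ as a bounded random element of $L_2(p_1)^r$, and put $[\gamma,\gamma']=\int\gamma\gamma'^Tp_1$. First partition the probability space by the value of $[\gamma,\gamma]$, rounded to precision $\zeta$. Then refine repeatedly as follows.

In each part let $\bar\gamma$ be the conditional mean. Let $v^2$ be the largest conditional variance of a scalar product $(\gamma,\phi)$ with $\|\phi\|=1$. Split the part by the sign of $Z=(\gamma-\bar\gamma,\phi)$ for a maximizing $\phi$. In that part, the total conditional variance of $\gamma$ falls by at least $(E|Z|)^2\ge v^4/C$. Hence within $\lceil\zeta^{-4}\rceil$ steps we reach a partition $V$ with $Ev\le C\zeta$.

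Put $G=E([\gamma,\gamma]\mid V)$ and $\bar G=[\bar\gamma,\bar\gamma]$. Conditional independence of $\gamma$ and $\gamma'$ gives
$$E\big|[\gamma,\gamma]-G\big|+E\big|[\gamma,\gamma']-\bar G\big|\le C\zeta .$$
The polynomial $\Phi(A)=\mu_l^TA^{\otimes L}\mu_l$ satisfies $\int\Psi_\gamma\Psi_{\gamma'}p_1^{\otimes L}=\Phi([\gamma,\gamma'])$. So (6) implies $E(\Phi(G)-\Phi(\bar G))\le C(\delta^2+\zeta)$. The matrix
$$D=G-\bar G=\tfrac12E\big([\gamma-\gamma',\gamma-\gamma']\mid V\big)$$
is positive semidefinite, and $G^{\otimes l}\otimes\bar G\otimes G^{\otimes l}\succeq\bar G^{\otimes L}$. Therefore
$$E\,F_l(G,D)\le C(\delta^2+\zeta).\tag{8}$$

Fix $V$, and consider the law on $\Delta^2$ of $(\gamma(x),\gamma'(x))$, where $x$ has density $p_1$. By Carathéodory's theorem, some law with a bounded number of atoms has the same means of $gg^T$, $g'g'^T$, $cc^T$ and $h$. Denote the mean of $h$ by $h_V$. One atom $(g,g')$, of mass $b$, has $bh\ge h_V/C$. For this atom,
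$$bcc^T\preceq2D,\qquad bgg^T\preceq G,\qquad bg'g'^T\preceq G .$$
Also $ee^T\preceq G$ for $e=\int\bar\gamma p_1$, so $\mathbf 1\mathbf 1^T\preceq2G+2(e-\mathbf 1)(e-\mathbf 1)^T$. Lemma 1(ii) now gives
$$h_V^\theta\le CS\le C\big(F_l(G,D)+|e-\mathbf 1|^2\big).$$
Apply (6), (8) and Jensen's inequality, and substitute in (7). The term $\delta^2$ is absorbed, since we may assume $\delta^2\le2$. ∎

**Proof of Theorem 2.** *Reduction to finite priors.* It suffices to bound the Bayes risk by $C\varepsilon$ for every finitely supported prior on $\mathcal M$. Indeed, the minimax theorem then gives the bound for all finite submodels. Represent a nonnegative estimate by the indicator of its subgraph, and admit all measurable functions $\Theta(X_1,\dots,X_n;x,y)\in[0,1]$, $y>0$, with loss $\iint|\Theta-1\{y<\bar f(x)\}|\,dx\,dy$. They form a weak\*-compact subset of $L_\infty$, on which every risk is lower semicontinuous. Hence one $\Theta$ serves the whole model, and the estimate $\int\Theta\,dy$ has no larger loss.

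From now on $\mathbf f$ is random. Until the last step we suppose that the blocks are independent given $\mathbf f$. We use the following consequence of the chain rule:
$$\mathrm I(Z;Y_1,\dots,Y_N\mid W)\le aN\ \Longrightarrow\ \mathrm I(Z;Y_{k+1}\mid W,Y_1,\dots,Y_k)\le a\ \text{ for some }k<N.\tag{9}$$

*A labelled sample.* Let $X_U$ be the first observations of $m_1=\lceil Cm\ln(1/\varepsilon)\rceil$ new blocks, and let $\xi_U$ be their hidden states. Except with probability $\varepsilon^2$, the pair $(X_U,\xi_U)$ has enough points of each state to simulate a large multiple of $\ln(1/\varepsilon)$ independent labelled trajectories of length $m$. Apply an estimate of risk at most $2\varepsilon$ to each of them, and choose a result within $16\varepsilon$ of more than half of the results. Its error is at most $24\varepsilon$, except with probability $2\varepsilon^2$ in all.

Two conditionally independent copies of $\mathbf f$, given information that includes $(X_U,\xi_U)$, are both that close to this estimate, except with probability $4\varepsilon^2$. By convexity, the conditional means $\tilde f_i$ given any such information satisfy
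$$E\sum_i\|f_i-\tilde f_i\|_1^2\le C\varepsilon^2 .\tag{10}$$

*One stage.* Let $W$ be the information obtained from the blocks used so far. For a new pair $(\xi,X)$ put $J(W)=\mathrm I(\mathbf f;\xi\mid X,W)\le\ln r$. Take a new sample $(X_U,\xi_U)$ and further blocks $Y_1,\dots,Y_N$. Data processing and subadditivity of entropy give
$$\mathrm I(\xi_U;Y_1,\dots,Y_N\mid W,X_U)\le\mathrm I(\xi_U;\mathbf f\mid W,X_U)\le m_1J(W).\tag{11}$$
Choose $k$ by (9), and put $W'=(W,X_U,Y_1,\dots,Y_k)$ and $\delta^2=m_1J(W)/N$. The densities $\tilde p=E(p_{\mathbf f}\mid W',\xi_U)$ and $p^*=E(p_{\mathbf f}\mid W')$ satisfy $EH^2(\tilde p,p^*)\le\delta^2$, since $H^2\le\mathrm{KL}$.

Let $\tilde{\mathbf f}=E(\mathbf f\mid W',\xi_U)$, and expand $p_{\mathbf f}$ in the differences $f_i-\tilde f_i$. The terms of first order have conditional mean zero. Therefore (10) gives $E\|\tilde p-p_{\tilde{\mathbf f}}\|_1\le C\varepsilon^2$, and
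$$EH^2(p_{\tilde{\mathbf f}},p^*)\le C(\delta^2+\varepsilon^2).$$

Let $\theta<\infty$. Apply Lemma 2 to $\tilde{\mathbf f}$, conditionally on $W'$, with $\zeta=\varepsilon^2$. This amounts to choosing one of finitely many partitions of the values of $\xi_U$, so the choice can be made measurably. Put $W^+=(W',V)$. By (10) and Jensen's inequality, a conditionally independent copy $\mathbf f'$ of $\mathbf f$ given $W^+$ satisfies
$$E\sum_iH^2(f_i,f_i')\le C\varepsilon+C(\delta^2+\varepsilon^2)^{1/\theta}\le C(\delta^2+\varepsilon^2)^{1/\theta}.$$

Let $w$ and $w'$ be the conditional laws of $\xi$ given $X$ under $\mathbf f$ and $\mathbf f'$. Then
$$J(W^+)\le E\,\mathrm{KL}\big(w\,\|\,(1-\varepsilon)w'+\varepsilon\pi\big),\qquad EH^2(w,w')\le4E\sum_i\pi_iH^2(f_i,f'_i).$$
The inequality $\mathrm{KL}(p\|q)\le(2+\ln\sup p/q)H^2(p,q)$ from [15] yields
$$J(W^+)\le C_1\ln(1/\varepsilon)\,\big(m_1J(W)/N+\varepsilon^2\big)^{1/\theta},\tag{12}$$
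where $C_1\ge1$ depends only on $P$.

*Iteration.* Put $A=C_1^2\ln^2(1/\varepsilon)$, $N=\lceil Am_1\varepsilon^{-\kappa}\rceil$ and $y=J(W)\varepsilon^{-2/\theta}$. Since $\theta\ge2$, (12) shows that one stage replaces $y$ by at most $\sqrt{A+y}$. Initially $y\le\varepsilon^{-1}\ln r$. After $O(\ln\ln(1/\varepsilon))$ stages we have $y\le A$, and hence $m_1J(W)\le\varepsilon^2N$. For $\theta=\infty$ this holds from the start, and no stage is needed.

Take one more sample $(X_U,\xi_U)$. Let $Z$ consist of $\xi_U$ and all the variables $V$, and let $O$ be the observations used so far, including $X_U$. As $m\ge\varepsilon^{-10}$, (11) gives for $N$ new blocks
$$\mathrm I(Z;Y_1,\dots,Y_N\mid O)\le C\varepsilon^{-8}\ln\ln(1/\varepsilon)+\varepsilon^2N\le2\varepsilon^2N .$$
Apply (9), and then Pinsker's inequality to the first observation of $Y_{k+1}$. The conditional means of $\bar f$ given $(O,Y_1,\dots,Y_k)$, with and without $Z$, are at mean distance at most $2\varepsilon$. The first has error at most $C\varepsilon$ by (10), and the second uses observations only. Thus $N_1=O(N\ln\ln(1/\varepsilon))$ independent blocks give Bayes risk $C\varepsilon$.

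*Dependent blocks.* Choose $s=O(\ln(1/\varepsilon))$ with $(P^s)_{ij}\ge(1-\varepsilon^3)\pi_j$, and take $3N_1$ blocks at distance $s$ from each other. The chain can be constructed so that each block, with probability $1-\varepsilon^3$ independently of the past, starts afresh from $\pi$.

Let $Z$ indicate which of the first $2N_1$ blocks are fresh. Except with probability $2\varepsilon^3$, at least $N_1$ of them are, and the fresh blocks are independent given $\mathbf f$ and $Z$. So with the help of $Z$ we attain the risk $C\varepsilon$. The conditional mean of $\bar f$, given $Z$ and at least these $2N_1$ blocks, has at most twice this risk.

Now $\operatorname{Ent}Z\le\varepsilon^2N_1$. Given $\mathbf f$ and the past, the first observation of a block has a density within $2\varepsilon^3$ of $\bar f$. Hence (9) and Pinsker's inequality, applied to the last $N_1$ blocks, remove $Z$ at the cost $\sqrt2\,\varepsilon+4\varepsilon^3$. For small $\varepsilon$ the number of observations used is at most $3N_1(L+s)\le m\varepsilon^{-\kappa}\ln^5(1/\varepsilon)$. ∎

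It remains to compute the exponent. Write $\langle x,y\rangle=\sum\pi_ix_iy_i$.

**Proof of Corollary 1.** The first assertion is Lemma 1(ii). For the second, use Theorem 1 with $\kappa'=1/2$, $m=\lfloor n/C\rfloor$ and a fixed small $\varepsilon$. ∎

**Proof of Corollary 2.** By Lemma 1, $\theta=\infty$ exactly when all $M_q$ vanish for some $g\ne g'$. This holds exactly when there is $c\ne0$ with $E\,c(\xi_{t_1})\cdots c(\xi_{t_q})=0$ for all $q\ge1$ and all distinct times. In one direction take $c=g-g'$, and in the other take $g,g'=\mathbf 1\pm\delta c$ with small $\delta$.

Given such a $c$, the densities $f_i=1+\delta c_i(2x-1)$ on $[0,1]$ make the observations independent. Conversely, if unequal densities make them independent, take $c_i=\int_A(f_i-\bar f)$ for a set $A$ such that $c\ne0$. Finally, any $c\neq0$ with $Pc=0$ has the required property. ∎

**Proof of Corollary 3.** By compactness, $M_1\ge|c|\,(|g-\mathbf 1|+|g'-\mathbf 1|)/C$. On the other hand, $h\le C|c|^2$ if all coordinates of $g$ and $g'$ are at least $1/2$, and $h\le C|c|$ always. So $h\le CM_1$, which gives $\theta=2$. For two states, nonsingularity gives the condition with $k=1$.

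For general $r$, fix $\pi$, and let $T$ be the matrix of $P$ on the functions of mean zero in an orthonormal basis. It ranges over an open set. For almost every $T$ we have $T=U\Lambda U^{-1}$ with distinct nonzero complex eigenvalues $\lambda_j$.

Put $\Gamma=U^TU$, and suppose that the condition fails for the centred functions $x=U\alpha$ and $y=U\beta$. Since $\langle x,T^ky\rangle=\sum_j\lambda_j^k(\Gamma\alpha)_j\beta_j$, we get $(\Gamma\alpha)_j\beta_j=0$ for all $j$. Likewise $(\Gamma\beta)_j\alpha_j=0$. If, say, the support of $\alpha$ is no larger than that of $\beta$, the first system forces a square minor of $\Gamma$ to vanish.

The vanishing of some square minor is a proper algebraic condition on $U$, because $\Gamma$ can be the Hilbert matrix. It is unchanged by rescaling or permuting the columns of $U$. So the exceptional $T$ lie in a proper algebraic set, and Fubini's theorem completes the proof. ∎

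For $g\in\Delta$, call $E\,c(\xi_0)g(\xi_{t_1})\cdots g(\xi_{t_j})$, with distinct nonzero times, a *moment of order $j$* of the pair $(c,g)$.

**Lemma 3.** Let $P$ be reversible and nonsingular, and let $q\ge2$. Then $\theta\le4$, and the following hold.

(i) Suppose that every pair with $c\ne0$ and nonconstant $g\in\Delta$ has a nonzero moment of order at most $q$. Then $\theta\le4q/(q+1)$.

(ii) Suppose that for some pair all moments of orders $0,\dots,q-1$ vanish, and $g_i=0\ne c_i$ for some $i$. Then $\theta\ge4q/(q+1)$.

*Proof.* We have $2M_1\ge\langle c,P^2c\rangle\ge|c|^2/C\ge h^2/C$, so $\theta\le4$.

(i) If all coordinates of $g$ and $g'$ are at least $1/2$, then $h\le C|c|^2\le CM_1$. Otherwise compactness gives $h\le C|c|\le C(M_1+\dots+M_q)$. Hence the sum in (1), with $Q=q$, is at least a constant multiple of
$$b^2h^4+b^{q+1}h^2\ge(b^2h^4)^{\frac{q-1}{q+1}}(b^{q+1}h^2)^{\frac2{q+1}}=(bh)^{\frac{4q}{q+1}} .$$

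(ii) Normalize $\max|c_j|=1$. In (1) use the vectors $g_\delta=(1-\delta)g+\delta\mathbf 1$ and $g_\delta+\delta c$, with $\delta\to0$. Then $h\asymp\delta$, $M_j=O(\delta^2)$ for $j<q$, and $M_j=O(\delta)$ for all $j$. For $b=\delta^{2/(q-1)}$ the sum in (1) is $O(b^2\delta^4)=O\big((bh)^{4q/(q+1)}\big)$. ∎

**Proof of Corollary 4.** The upper bound $3/2$ follows from $\theta\le4$. For the lower bound let $\phi$ be a nonconstant eigenfunction. Since $r\ge3$, there is a point $i$ of minimum or maximum of $\phi$ whose indicator is not in the span of $\mathbf 1$ and $\phi$. Take $g=\mathbf 1+t\phi\in\Delta$ with $g_i=0$, and take $c$ orthogonal to $\mathbf 1$ and $\phi$ with $c_i\ne0$. Lemma 3(ii) with $q=2$ gives $\theta\ge8/3$, that is, $\kappa\ge5/4$.

(a) For almost every reversible $P$ the eigenvalues are distinct and nonzero. Let $\phi_1,\dots,\phi_{r-1}$ be the orthonormal eigenfunctions of mean zero. Write $v=g-\mathbf 1=\sum_{j\in\Lambda}v_j\phi_j$, where $\Lambda\ne\emptyset$ and all $v_j\ne0$.

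Suppose that the moments of orders $0$, $1$ and $2$ vanish, and that $\langle c,\phi_k\rangle\ne0$. The equations $\langle c,P^sv\rangle=0$ and $\langle c,P^s(v\,P^{s'}v)\rangle=0$, $s,s'\ge1$, give $k\notin\Lambda$ and $\langle\phi_k,v\phi_j\rangle=0$ for all $j\in\Lambda$. Hence
$$\det\big(\langle\phi_k,\phi_j\phi_{j'}\rangle\big)_{j,j'\in\Lambda}=0.$$
If $\phi_k$ is proportional to the centred indicator of one state, the other $\phi_j$ vanish at that state, and this matrix is a nonzero multiple of the identity. So the determinant is a nonzero analytic function on each component of the set of orthonormal bases. It therefore vanishes only on a null set. Lemma 3(i) with $q=2$ applies to almost every reversible $P$.

(b) The functions with equal values at the states $1$ and $2$ form an algebra invariant under $P$. Take $g$ proportional to the indicator of $\{3,\dots,r\}$, and take $c\ne0$ of mean zero supported on $\{1,2\}$. Then $c$ is orthogonal to this algebra, so all moments vanish. Lemma 3(ii) holds for every $q$, and $\theta=4$.

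(c) Choose distinct real numbers $x_1,\dots,x_r$ and positive weights $\pi$. Let $\phi_0=\mathbf 1,\phi_1,\dots,\phi_{r-1}$ be the monic orthogonal polynomials of this discrete measure. We can arrange that
$$\langle\mathbf 1_A,\phi_k\rangle\ne0\quad\text{for all }k\ge1\text{ and all proper nonempty sets }A\text{ of states.}\tag{13}$$
Indeed, each of these expressions is rational in $(x,\pi)$ and is not identically zero. To see this, concentrate $\pi$ on $k+1$ points that meet both $A$ and its complement. On these points $\pi_i\phi_k(x_i)$ is a nonzero multiple of $1/\prod_{j\ne i}(x_i-x_j)$. The sum of the latter quantities over the points in $A$ has a pole, so it is not identically zero.

Define $P\mathbf 1=\mathbf 1$ and $P\phi_k=\lambda_k\phi_k$, with small distinct nonzero $\lambda_k$. This matrix is positive, reversible and nonsingular, and it preserves the degree of polynomials. Take $g$ proportional to $x-\min x$, and take $c=\phi_{r-1}$, which vanishes at none of the points. All moments of order less than $r-1$ vanish. By Lemma 3(ii), $\theta\ge4(r-1)/r$.

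Conversely, let $g\in\Delta$ be nonconstant. Let $V_0$ be the constants, and put $V_{j+1}=V_j+\sum_{s\ge1}P^s(gV_j)$. These spaces are invariant under $P$. If $V_{j+1}=V_j$, then $gV_j\subset V_j$, so $V_j$ contains the indicator of a level set of $g$. By (13) and the simplicity of the spectrum, $V_j$ is then the whole space. Thus $V_{r-1}=\mathbb R^r$.

A vector $c$ whose moments of order at most $r-1$ all vanish is orthogonal to $V_{r-1}$, and is therefore zero. Lemma 3(i) gives $\theta=4(r-1)/r$, which is the stated value of $\kappa$. ∎

The models of Theorem 1 depend on $m$ and $\varepsilon$ and have large derivatives, so they do not contradict the bounds of [4]. Theorem 2 proves that an estimate exists, but gives no efficient algorithm. Positivity of $P$ is used essentially in Theorem 1, and the exact exponent for matrices with zero entries remains open.
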